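# A sharp limit on state-dependent correction of over-sensitive reduced models in delayed acceptance MCMC, with application to a finite volume inverse problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Delayed acceptance MCMC screens proposals with a reduced model before solving the exact forward model. Cui, Fox and O'Sullivan obtained their best results by shifting the reduced model to be exact at the current state and learning a covariance for the remaining error. We show that this correction has a cost that no proposal can remove when the reduced model overstates the sensitivity of the data. Our lower bound applies to stationary chains with the learned covariance at equilibrium. For linear Gaussian problems with typical data it is sharp, including its constant, as the relative error tends to zero and its total over the data grows. If the response of the $k$th data-informed mode is overstated by a small fraction $\delta_k$, the optimal cost per effective sample is of order $1+\sum\delta_k$. With the simpler state-independent correction it is of order $1+\sum\delta_k^2$. In a finite volume source problem with $d$ unknowns, bounded cost therefore requires of order $d^{3/2}$ coarse cells with the state-dependent correction, but only $d^{5/4}$ with the state-independent one.

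## 1 Introduction

The cost of sample-based inference in an inverse problem is dominated by solves of the forward model. The delayed acceptance (DA) algorithm of Christen and Fox [3] avoids many of these by first testing each proposal against an approximate posterior, which may depend on the current state. A second test preserves the exact posterior.

Cui, Fox and O'Sullivan [5] correct a given reduced model in two ways. The state-independent correction fits the approximation error model of Kaipio and Somersalo [9] over the posterior. The state-dependent correction removes the error at the current state and learns the covariance of the error increments. The latter performed best in their comparison, with a second-stage acceptance rate of 93%. State dependence has since been described as necessary for the best efficiency [7], and both corrections are discussed in the multilevel setting of [11].

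The experiments in [5] use random walk proposals. We ask how much more could be gained from better proposals and better error covariances.

The closest earlier work treats state-independent approximations. Sherlock, Thiery and Golightly [15] and Banterle et al. [1] optimize DA within given families of proposals. Sherlock and Lee [14] give conditions under which DA inherits variance bounding, and examples where it does not. For state-dependent approximations, DA is known to be statistically no more efficient than Metropolis–Hastings with the same proposal [3]. That comparison gives no obstruction once the proposal can be chosen freely. We know of no earlier lower bound for the correction in [5] that holds over all proposals.

A simple case shows the mechanism. Take $F(x)=x$ on $\mathbb R^d$, unit noise, zero data, a flat prior and the reduced model $F^*(x)=(1+\delta)x$. Propose $y$ directly from the exact posterior. With the error removed at the current state $x$, the first stage passes $y$ with probability

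$$\min\{1,\exp(-\delta\langle y,y-x\rangle-\tfrac12\delta^2|y-x|^2)\}.$$

For $\delta=d^{-3/4}$ this is about $\exp(-d^{1/4})$, although the uncorrected reduced posterior converges to the exact one in total variation. The penalty applies in both directions of a move, so the Hastings ratio cannot cancel it.

We call a reduced model with errors of this sign *over-sensitive*; see (6). Let $\eta$ be the cost of a reduced solve relative to an exact solve, and define $\omega>0$ by

$$\omega e^{1+\omega}=1/\eta .$$

All our results concern stationary chains with a fixed proposal and a fixed error covariance.

Theorem 1 is a lower bound for nonlinear over-sensitive models, for every proposal and every equilibrium of the learned covariance. In a linear Gaussian problem it gives a cost of about $2T/\omega$ exact solves per effective sample, where $T$ is the trace of the posterior cross-covariance of $F^*-F$ and $F$. Theorem 2 shows that no other covariance improves this leading term when the modes are data-informed and have the same small relative error.

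Theorem 3 attains $2T/\omega$ for typical data, as the relative error tends to zero and $T\to\infty$. The optimal sampler has second-stage acceptance rate tending to one, so that diagnostic does not reveal the loss. Theorem 4 shows that, in the same linear setting, the cost of the state-independent correction is at most quadratic in the error. The same holds for a slightly modified state-dependent correction.

Section 2 defines the algorithm and its cost, and Section 3 sets out the approximations. Section 4 contains the theorems and proofs. Section 5 applies them to grid coarsening, and Section 6 discusses their scope.

## 2 Bayesian formulation and cost of delayed acceptance

### 2.1 Posterior distribution

Let $F,F^*:\mathbb R^d\to\mathbb R^m$ be the forward and reduced models. We scale the data $\tilde d$ so that the noise is $N(0,I)$, and write

$$r(x)=F(x)-\tilde d,\qquad D(x)=F^*(x)-F(x),\qquad \pi(x)\propto e^{-|r(x)|^2/2}\,\pi_{\rm prior}(x).$$

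For a pair of states $(x,y)$, put $\Delta f=f(y)-f(x)$, $\bar x=(x+y)/2$ and $\bar r=(r(x)+r(y))/2$. We write $|z|_W^2=z^\top Wz$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The letter $C$ denotes absolute constants.

### 2.2 Delayed acceptance

Given approximations $\pi_x^*$, DA draws $y\sim q(x,\cdot)$ and promotes it with probability

$$\alpha(x,y)=\min\Big\{1,\frac{\pi_x^*(y)q(y,x)}{\pi_x^*(x)q(x,y)}\Big\}.$$

It then applies the Metropolis–Hastings test for the target $\pi$ and the effective proposal $q\alpha$. Split the error of the first-stage ratio as

$$\log\frac{\pi_x^*(y)}{\pi_x^*(x)}-\log\frac{\pi(y)}{\pi(x)}=a(x,y)-s(x,y),$$

with $a$ antisymmetric and $s$ symmetric.

Let $p$ be the density of $\pi(\mathrm dx)q(x,\mathrm dy)$ with respect to a symmetric dominating measure, and let $p'(x,y)=p(y,x)$. As in [16], this also covers proposals without Lebesgue densities. At stationarity, promoted pairs have density $\min\{p,e^{a-s}p'\}$. The second test takes the minimum of this density and its transpose, so accepted pairs have density

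$$j=\min\{p,\;p',\;e^{a-s}p',\;e^{-a-s}p\}.\tag{1}$$

Let $J$ be the resulting symmetric measure on $\{x\ne y\}$. Its mass is $\bar\alpha\bar\beta$, where $\bar\alpha$ and $\bar\beta$ are the acceptance rates of the two stages.

### 2.3 Statistical and computational efficiency

For nonconstant $g\in L^2(\pi)$, let $\tau(g)\in[0,\infty]$ be the asymptotic variance of its sample mean divided by $\operatorname{Var}g$. This is the integrated autocorrelation time. Reversibility gives the standard variational formula [2, 10]

$$\frac{\tau(g)+1}{2}\operatorname{Var}g=\sup_{f\in L^2(\pi)}\Big\{2\operatorname{Cov}(g,f)-\frac12\int(\Delta f)^2\,\mathrm dJ\Big\}.\tag{2}$$

We use the cost model of [5, Section 2.4], with $0<\eta\le1$. An iteration costs $\chi=\bar\alpha+\eta$ exact solves, and generating a proposal is free. One effective sample of $g$ costs

$$\mathcal C(g)=\chi\,\tau(g).$$

Taking $f$ proportional to $g$ in (2), and using $\chi\le2$, gives

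$$\frac1\chi\int(\Delta g)^2\,\mathrm dJ\ \ge\ \frac{4\operatorname{Var}g}{\mathcal C(g)+2}.\tag{3}$$

## 3 Corrections to the reduced model

### 3.1 Three approximations

The first scheme is Approximation 3 of [5], with the error statistics at their posterior values.

**Approximation I** (state-independent). With $W_0=(I+\operatorname{Cov}_\pi D)^{-1}$,

$$\pi^*(y)\propto\exp\big(-\tfrac12|F^*(y)-\mathbb E_\pi D-\tilde d|_{W_0}^2\big)\,\pi_{\rm prior}(y).$$

Writing $\pi^*\propto e^{-h}\pi$, we have $a=-\Delta h$ and $s=0$.

**Approximation II** (state-dependent). With $\Sigma\succeq0$ and $W=(I+\Sigma)^{-1}$,

$$\pi_x^*(y)\propto\exp\big(-\tfrac12|r(x)+\Delta F^*|_W^2\big)\,\pi_{\rm prior}(y).$$

Put $U=I-W$. Substituting $r(x)+\Delta F^*=r(y)+\Delta D$ and $r(y)=\bar r+\Delta F/2$ gives

$$a=\langle\bar r,\,U\Delta F-W\Delta D\rangle,\qquad s=\tfrac12\langle\Delta D,\,W\Delta F^*\rangle.\tag{4}$$

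We call $\Sigma$ *learned* if the chain that uses it satisfies

$$\Sigma\preceq\int\Delta D\,\Delta D^\top\,\mathrm dJ.\tag{5}$$

The choice $\Sigma=0$ is Approximation 4 of [5]. Equality in (5) defines the equilibria of the running average used in Approximation 5 of [5]. Every learned covariance satisfies $\Sigma\preceq4\operatorname{Cov}_\pi D$.

The third scheme is a modification suggested by our lower bound.

**Approximation III** (damped). Take Approximation II with $\Sigma=0$, and multiply $\pi_x^*(y)$ by $\exp(\delta|\Delta F^*|^2/2)$, with $\delta$ as in (6) below.

### 3.2 Over-sensitive reduced models

We call the reduced model *over-sensitive with relative error at most* $\delta\in(0,1)$ if

$$|\Delta D|^2\le\delta\,\langle\Delta D,\Delta F\rangle\qquad\text{for all }x,y.\tag{6}$$

This implies $|\Delta D|\le\delta|\Delta F|$ and $|\Delta F|\le|\Delta F^*|$. It holds, for any $F$, when $F^*=(I+\Lambda)F+\text{const}$ with $0\preceq\Lambda\preceq\delta I$.

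### 3.3 Linear Gaussian problems

A problem is *linear Gaussian* if both models are affine and the prior is Gaussian. We then choose coordinates in which $\pi=N(0,I)$, and write

$$r(x)=Ax+r_0,\qquad D(x)=Dx+\text{const}.$$

The prior precision is $I-A^\top A$, so $\|A\|\le1$. Define

$$M=\tfrac12(D^\top A+A^\top D),\qquad T=\operatorname{tr}M,\qquad H^2=\|D\|_F^2+|D^\top r_0|^2 .$$

Thus $T$ is linear in the error and $H^2$ is quadratic. Condition (6) reads $D^\top D\preceq\delta M$, and gives $\|D\|\le\delta$ and $\|D\|_F^2\le\delta T$.

Suppose that the parameter and data are drawn from the model. Then $r_0$ is the conditional mean of a standard normal vector given the data, so $\mathbb E\,r_0r_0^\top\preceq I$. The matrix $D$ does not depend on the data, and hence

$$\mathbb E|D^\top r_0|^2\le\|D\|_F^2.\tag{7}$$

Under (6), typical data therefore have $H^2=O(\delta T)$.

For these problems, let $\mathcal C$ be the supremum of $\mathcal C(g)$ over nonconstant polynomials of degree at most two. This covers posterior means, second moments and the log-likelihood. We always have $\mathcal C\ge\eta/3$. Indeed, $g=x_1^2$ has variance 2 and $\int(\Delta g)^2\mathrm dJ\le2\mathbb Eg^2=6$, so (2) gives $\tau(g)\ge1/3$.

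We will repeatedly use the identity, for standard normal $z$ and symmetric $Q$,

$$\operatorname{Var}(\tfrac12z^\top Qz+b^\top z)=\tfrac12\|Q\|_F^2+|b|^2.\tag{8}$$

## 4 Limits on computational efficiency

### 4.1 Lower bounds for every proposal

We first eliminate the proposal from (1).

**Lemma 1.** *For every proposal and every family of approximations,*

$$\int e^s\cosh a\,\mathrm dJ\le1\qquad\text{and}\qquad\int s_+\,\mathrm dJ\le\omega\chi .$$

*If $s\ge0$, then also $\int a^2\,\mathrm dJ\le\kappa\chi$, where $\kappa=\sup_u u^2/(1+\eta\cosh u)$.*

*Proof.* By (1), $e^{s+a}j\le p$, so $\int e^{s+a}\mathrm dJ\le1$. Exchanging $x$ and $y$ gives $\int e^{s-a}\mathrm dJ\le1$. Averaging proves the first claim. Since $J$ has mass at most $\bar\alpha$,

$$\int(1+\eta e^s\cosh a)\,\mathrm dJ\le\chi .$$

The tangent to the convex function $1+\eta e^s$ at $s=1+\omega$ is $s/\omega$. The integrand is therefore at least $s_+/\omega$. When $s\ge0$, it is also at least $a^2/\kappa$. ∎

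For an over-sensitive model, $s$ acts as a squared jump length. The next theorem shows that a learned covariance is too small to change this.

**Theorem 1.** *Suppose that $F\in L^2(\pi)$ and that (6) holds with $\delta\sqrt v<1$, where $v=\|\operatorname{Cov}_\pi F\|$. Let $G$ be a vector of nonconstant quantities of interest such that $|\Delta G|^2\le\langle\Delta D,\Delta F\rangle$ for all $x,y$. Then Approximation II, with any proposal and any learned covariance, satisfies*

$$\max_i\mathcal C(G_i)\ \ge\ \frac2\omega(1-\delta\sqrt v)\operatorname{tr}\operatorname{Cov}_\pi G-2 .$$

*In particular, in a linear Gaussian problem satisfying (6),*

$$\mathcal C\ \ge\ \frac2\omega(1-\delta)\,T-2.\tag{9}$$

*Proof.* Let $X=\int\langle\Delta D,\Delta F\rangle\,\mathrm dJ$, which is finite because $F\in L^2(\pi)$. By (5) and (6),

$$\operatorname{tr}\Sigma\le\int|\Delta D|^2\,\mathrm dJ\le\delta X .$$

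Each eigenvalue $\lambda$ of $\Sigma$ gives an eigenvalue $\lambda/(1+\lambda)$ of $U$, whose square is at most $\lambda/4$. Both marginals of $J$ are dominated by $\pi$, so

$$\int|U\Delta F|^2\,\mathrm dJ\le4v\operatorname{tr}U^2\le v\operatorname{tr}\Sigma\le v\delta X .$$

By (4), $2s\ge\langle\Delta D,\Delta F\rangle-\langle\Delta D,U\Delta F\rangle$. The Cauchy–Schwarz inequality and Lemma 1 now give

$$(1-\delta\sqrt v)X\le2\int s\,\mathrm dJ\le2\omega\chi .$$

On the other hand, summing (3) over the components of $G$ gives

$$\frac X\chi\ge\frac{4\operatorname{tr}\operatorname{Cov}_\pi G}{\max_i\mathcal C(G_i)+2}.$$

Combining these proves the first claim. For (9), use $v\le1$ and the nonconstant components of $G=M^{1/2}x$. ∎

One could reduce $s$ by choosing a covariance much larger than the learned one. This distorts the likelihood and increases $a$. Lemma 1 controls both effects.

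We call a linear Gaussian problem *modal* if, in some orthonormal basis of data space,

$$AA^\top=\operatorname{diag}(c_k),\qquad D=\Lambda A,\qquad\Lambda=\operatorname{diag}(\delta_k),\qquad0\le\delta_k\le\delta .$$

Then (6) holds and $T=\sum\delta_kc_k$. We call mode $k$ *data-informed* if $c_k\ge1/2$.

**Theorem 2.** *In a modal problem, Approximation II with any proposal and any $\Sigma\succeq0$ that commutes with $\Lambda$ satisfies*

$$\mathcal C\ \ge\ \frac{2}{\omega+\kappa\sqrt\delta}\sum_k\delta_k(c_k-\sqrt\delta)_+-2 .$$

*If the $\delta_k$ are all equal, this covers every covariance.*

*Proof.* Put $Z=\mathcal C+2$, which we may assume finite, and $V=I-W(I+\Lambda)$. The matrix $V$ is symmetric, commutes with $\Lambda$, and satisfies $V\preceq I$. Since $\Delta D=\Lambda\Delta r$, equation (4) becomes

$$a=\Delta\varphi,\qquad2s=|\Delta G|^2,\qquad\text{where}\quad\varphi=\tfrac12r^\top Vr,\quad G=\big(\Lambda(I-V)\big)^{1/2}r .$$

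Lemma 1 and (3) give $\operatorname{tr}\operatorname{Cov}G\le\omega Z/2$ and $\operatorname{Var}\varphi\le\kappa Z/4$. By (8),

$$2\operatorname{Var}\varphi\ge\|A^\top VA\|_F^2=\sum_{k,l}V_{kl}^2c_kc_l .$$

With $u_k=V_{kk}c_k$, we obtain

$$\sum_k\delta_k(c_k-u_k)\le\frac{\omega Z}2,\qquad\sum_ku_k^2\le\frac{\kappa Z}2 .$$

Since $u_k\le c_k$, we have $u_k\le\min\{c_k,\sqrt\delta\}+u_k^2/\sqrt\delta$. Substitution gives

$$\sum_k\delta_k(c_k-\sqrt\delta)_+\le(\omega+\kappa\sqrt\delta)Z/2.\qquad∎$$

If every mode contributing to $T$ is data-informed, the sum in Theorem 2 is at least $(1-2\sqrt\delta)T$. The leading term as $\delta\to0$ and $T\to\infty$ is then $2T/\omega$, as in (9).

### 4.2 Matching upper bounds

Throughout this subsection the problem is linear Gaussian with $\|D\|\le1/6$.

Any $0\preceq\Sigma\preceq4DD^\top$ can be written as $DSD^\top$ with $0\preceq S\preceq4I$. Since $U=W\Sigma$,

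$$\|U\|_F\le4\|D\|\,\|D\|_F,\qquad|Ur_0|\le4\|D\|\,|D^\top r_0|.\tag{10}$$

In Approximation I we may take $h(x)=\frac12x^\top Qx+b^\top x$, with

$$Q=(A+D)^\top W_0(A+D)-A^\top A,\qquad b=(A+D)^\top W_0r_0-A^\top r_0 .$$

Using $\|I-W_0\|\le\|D\|^2$, together with (8) and (10) for $\Sigma=DD^\top$, we find

$$\|Q\|\le3\|D\|\le\tfrac12,\qquad\operatorname{Var}_\pi h\le CH^2.\tag{11}$$

Thus $\pi^*=N(m^*,\Gamma)$, with $\Gamma=(I+Q)^{-1}$ and $m^*=-\Gamma b$.

For $0<t\le1$, let $q_t$ be the preconditioned Crank–Nicolson proposal [4] for this approximate posterior:

$$y=m^*+\rho(x-m^*)+\sqrt{1-\rho^2}\,\Gamma^{1/2}\xi,\qquad\rho=\frac{4-t}{4+t},\qquad\xi\sim N(0,I).$$

It uses only the ingredients of Approximation I. Such autoregressive proposals are analysed for one-stage samplers in [12]. An equivalent form is

$$\Delta x=-\tfrac t2\Gamma\big(\bar x+\nabla h(\bar x)\big)+\sqrt t\,\Gamma^{1/2}\xi.\tag{12}$$

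For the analysis, let $P$ be the kernel obtained by deleting $\nabla h$ from (12). Its update is

$$y=Rx+(I-R^2)^{1/2}\xi,\qquad R=(4I-t\Gamma)(4I+t\Gamma)^{-1}\succ0 .$$

Hence $\mu(\mathrm dx,\mathrm dy)=\pi(\mathrm dx)P(x,\mathrm dy)$ is a symmetric Gaussian measure. Under $\mu$, the vectors $\bar x$ and $\Delta x$ are centred and independent, with

$$\operatorname{Cov}\bar x\preceq I,\qquad\operatorname{Cov}\Delta x=t\big(I+Q+\tfrac t4I\big)^{-1}\preceq2tI.\tag{13}$$

Products of Hermite polynomials in an eigenbasis of $R$ diagonalize $P$. Its spectral gap is therefore

$$\gamma=1-\|R\|=\frac{t}{2(1+\lambda_{\max}(Q)+t/4)}\ge\frac t4.\tag{14}$$

We compare DA with $P$ by Thomson's principle for electrical networks [6]. This does not require DA itself to have a spectral gap. Below, $\|\cdot\|_p$ is the norm of $L^p(\mu)$.

**Lemma 2.** *There is an absolute $\nu_0>0$ with the following property. Run DA with $q_t$, and suppose that $a$ and $s$ are polynomials of degree at most two. Let $s_0\ge0$ be a constant with*

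$$\nu:=\sqrt{t\operatorname{Var}h}+\|a\|_2+\|s-s_0\|_2\le\nu_0 .$$

*Then $\bar\alpha$ and $\bar\alpha\bar\beta$ both equal $e^{-s_0}(1+O(\nu))$. Every nonconstant polynomial $g$ of degree at most two satisfies*

$$\tau(g)\le\frac{2e^{s_0}}\gamma(1+C\nu).$$

*The last bound remains valid if $s$ is replaced by a smaller symmetric function.*

*Proof.* A polynomial $Y_i$ of degree at most two in Gaussian variables satisfies $\|Y_i\|_p\le(p-1)\|Y_i\|_2$ for $p\ge2$ [8, Theorem 5.10]. Thus, if $Y=\sum|Y_i|$ and $\sigma=\sum\|Y_i\|_2\le1/11$,

$$\|e^Y-1\|_2\le\sum_{n\ge1}\frac{(2n\sigma)^n}{n!}\le\sum_{n\ge1}(2e\sigma)^n\le11\sigma.\tag{15}$$

Let $\ell=\log(q_t/P)$, and let $\xi$ be the noise driving $P$. The Jacobians in (12) are constant, so

$$\ell=\text{const}-\tfrac{\sqrt t}2\langle\xi,\Gamma^{1/2}\nabla h(\bar x)\rangle-\tfrac t8|\Gamma^{1/2}\nabla h(\bar x)|^2 .$$

This is a quadratic polynomial in the standard normal vector $(x,\xi)$. By (11) and (13), its quadratic coefficient has Frobenius norm at most $C\sqrt t\,\|Q\|_F$, and its linear coefficient has norm at most $C\sqrt t\,|b|$. Hence $\operatorname{Var}\ell\le Ct\operatorname{Var}h$.

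Also $\mathbb E_\mu e^\ell=1$, so (15) gives $|\mathbb E\ell|=\log\mathbb Ee^{\ell-\mathbb E\ell}\le C\nu$. Therefore $\|\ell\|_2\le C\nu$. By symmetry of $\mu$, the same holds for $\ell'(x,y)=\ell(y,x)$.

By (1), the density $\zeta=\mathrm dJ/\mathrm d\mu$ satisfies

$$\log\zeta=\min\{\ell,\ \ell',\ \ell'+a-s,\ \ell-a-s\}.$$

It follows that

$$|\log\zeta+s_0|\le Y:=|\ell|+|\ell'|+|a|+|s-s_0|,$$

and $\|e^Y-1\|_2\le C\nu$ by (15). The density of promoted pairs obeys the same bound. This proves the claims about acceptance rates.

The kernel $P$ preserves polynomials of degree at most two, so $(I-P)\psi=g-\mathbb E_\pi g$ has a solution $\psi$ in this class. For every $f\in L^2(\pi)$,

$$2\operatorname{Cov}(g,f)=\int\Delta\psi\,\Delta f\,\mathrm d\mu\le\frac12\int\frac{(\Delta\psi)^2}\zeta\,\mathrm d\mu+\frac12\int(\Delta f)^2\,\mathrm dJ .$$

Using (2), the bound $\zeta^{-1}\le e^{s_0+Y}$ and $\|\Delta\psi\|_4^2\le9\|\Delta\psi\|_2^2$, we obtain

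$$\frac{\tau(g)+1}2\operatorname{Var}g\le e^{s_0}\big(1+9\|e^Y-1\|_2\big)\,\frac12\|\Delta\psi\|_2^2 .$$

Finally, $\frac12\|\Delta\psi\|_2^2=\operatorname{Cov}(g,\psi)\le\operatorname{Var}g/\gamma$. Decreasing $s$ can only increase $\zeta$, which proves the last assertion. ∎

**Theorem 3.** *Consider Approximation II in a linear Gaussian problem with $\|D\|\le1/6$. The following hold uniformly over $0\preceq\Sigma\preceq4DD^\top$.*

1. *For a suitable $t$ independent of $\Sigma$, the proposal $q_t$ gives $\mathcal C\le C(1+H^2+\|M\|_*)$.*
2. *Fix $\eta$, and take a sequence of problems satisfying (6) with $\delta\to0$, $T\to\infty$ and $H^2/T\to0$. Then $q_t$ with $t=2(1+\omega)/T$ gives*
$$\mathcal C\le\Big(\frac2\omega+o(1)\Big)T,\qquad\bar\alpha\to\eta\omega,\qquad\bar\beta\to1 .$$

*For each $t$, some such $\Sigma$ satisfies (5) with equality. Under the assumptions of part 2, the infimum of $\mathcal C$ over all proposals is therefore $(2/\omega+o(1))T$, both for $\Sigma=0$ and for equilibrium covariances.*

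By (7), the assumption $H^2/T\to0$ holds in probability when $\delta\to0$ and the data are drawn from the model.

*Proof.* Equation (4) gives $a=\langle\bar r,(UA-WD)\Delta x\rangle$. By independence, (10) and (13),

$$\|a\|_2^2\le2t\big(\|UA-WD\|_F^2+|(UA-WD)^\top r_0|^2\big)\le CtH^2.\tag{16}$$

Next, $2s=\Delta x^\top D^\top W(A+D)\Delta x$. The matrix in this form has Frobenius norm at most $2H$. It differs from $D^\top A$ by $D^\top WD-D^\top UA$, whose nuclear norm is at most $\|D\|_F^2+\|D\|_F\|U\|_F\le2H^2$. Hence

$$\operatorname{Var}_\mu s\le Ct^2H^2,\qquad\mathbb E_\mu s=\tfrac12\operatorname{tr}(M\operatorname{Cov}\Delta x)+O(tH^2).\tag{17}$$

For part 1, take $t$ to be a small absolute multiple of $(1+H^2+\|M\|_*)^{-1}$. By (11), (16) and (17), Lemma 2 applies with $s_0=0$. Together with (14) and $\chi\le2$, it gives $\mathcal C\le C/t$.

In part 2 we have $M\succeq0$, so (11) and (13) give

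$$\operatorname{tr}(M\operatorname{Cov}\Delta x)=tT\big(1+O(\delta+t)\big).$$

Since $tH^2\to0$, Lemma 2 applies with $s_0=1+\omega$ and $\nu\to0$. Thus $\bar\alpha\to e^{-1-\omega}=\eta\omega$ and $\bar\beta\to1$. By (14), $\gamma\sim(1+\omega)/T$, and so

$$\mathcal C\le(1+o(1))\frac{2T(1+\eta e^{1+\omega})}{1+\omega}=\Big(\frac2\omega+o(1)\Big)T .$$

The right side of (5) is continuous in $\Sigma$, by (1) and dominated convergence. It maps the compact convex set $\{0\preceq\Sigma\preceq4DD^\top\}$ into itself, so Brouwer's theorem gives an equilibrium. The matching lower bound is (9). ∎

The other two approximations have $s\le0$, and avoid the linear term.

**Theorem 4.** *In a linear Gaussian problem with $\|D\|\le1/6$, Approximation I satisfies*

$$\frac4\kappa\operatorname{Var}h-2\ \le\ \inf_q\mathcal C\ \le\ C(1+\operatorname{Var}h),$$

*where $\operatorname{Var}h\le CH^2$. If (6) holds, Approximation III satisfies $\inf_q\mathcal C\le C(1+H^2)$. Both upper bounds are achieved by proposals $q_t$.*

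*Proof.* For Approximation I, $a=-\Delta h$ and $s=0$. Lemma 1 and (3) with $g=h$ give the lower bound. Since $\Delta h=\langle\nabla h(\bar x),\Delta x\rangle$, equations (8) and (13) give $\|a\|_2^2\le4t\operatorname{Var}h$. Now apply Lemma 2 with $s_0=0$ and $t$ a small multiple of $(1+\operatorname{Var}h)^{-1}$.

For Approximation III, $a$ is given by (4) with $W=I$, so it obeys (16). By (6),

$$2s=\langle\Delta D,\Delta F^*\rangle-\delta|\Delta F^*|^2\le0 .$$

Apply the last assertion of Lemma 2, comparing with $s=s_0=0$, and take $t$ to be a small multiple of $(1+H^2)^{-1}$. ∎

We can now compare the corrections, each with its own best proposal.

**Corollary 1.** *Consider a modal problem with $\delta\le1/6$ in which every mode with $\delta_k>0$ is data-informed. Suppose that $|D^\top r_0|^2\le100\|D\|_F^2$, which has probability at least $0.99$ for data drawn from the model. Then, with constants depending only on $\eta$,*

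$$\inf_q\mathcal C\asymp\begin{cases}1+\sum_k\delta_k^2&\text{for Approximation I},\\[2pt]1+\sum_k\delta_k&\text{for Approximation II, with }\Sigma=0\text{ or }\Sigma\text{ at equilibrium}.\end{cases}$$

*Proof.* The probability follows from (7) and Markov's inequality. We have $T=\|M\|_*\asymp\sum\delta_k$ and $H^2\asymp\sum\delta_k^2$. Also $Q=A^\top\operatorname{diag}(\vartheta_k)A$, where

$$\vartheta_k=\frac{(1+\delta_k)^2}{1+\delta_k^2c_k}-1\ge\delta_k .$$

Hence $\operatorname{Var}h\ge\frac12\sum\vartheta_k^2c_k^2\ge\frac18\sum\delta_k^2$. Now use (9), Theorems 3 and 4, and $\mathcal C\ge\eta/3$. ∎

As modes are added in this setting, the state-independent cost stays bounded exactly when the relative error is square-summable. The state-dependent cost stays bounded exactly when it is summable.

## 5 Application to a finite volume model

Over-sensitivity can result from ordinary grid coarsening.

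### 5.1 Parameter and data

Consider steady flow with an unknown source,

$$-u''(z)=\sum_{k=1}^dx_k\sin kz\quad\text{on }(0,\pi),\qquad u(0)=u(\pi)=0 .$$

The pressure $u$ is observed at $m=d+1$ wells $z_i=(i-\frac12)\pi/m$, with independent $N(0,\sigma^2)$ noise. The $x_k$ have independent Gaussian priors.

The vectors $(\sin kz_i)_{i\le m}$ for $k\le d$ are orthogonal, with squared norm $m/2$. After normalizing them and completing to an orthonormal basis, the scaled forward map is

$$F_k(x)=\frac{\sqrt{m/2}}{\sigma k^2}\,x_k\quad(k\le d),\qquad F_m(x)=0 .$$

We take $\sigma$ small enough that all $d$ modes are data-informed.

The reduced model is the cell-centred finite volume scheme on $N$ cells of width $w=\pi/N$. We take $N\ge3m$ to be an odd multiple of $m$, so that each well lies at a cell centre. The scheme equates $(2u_j-u_{j-1}-u_{j+1})/w^2$ to the cell average of the source, with $u_0=-u_1$ and $u_{N+1}=-u_N$.

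Put $\theta_k=kw/2$. The grid values of $\sin kz$ form an eigenvector of the difference operator, with eigenvalue $k^2(\sin\theta_k/\theta_k)^2$. Cell averaging multiplies the same vector by $\sin\theta_k/\theta_k$. Therefore, for $k\le d$,

$$F_k^*=(1+\delta_k)F_k,\qquad\delta_k=\frac{\theta_k}{\sin\theta_k}-1\asymp\frac{k^2}{N^2}.$$

Since $0<\theta_k<\pi/6$, each $\delta_k$ lies in $(0,0.05)$. With $\delta_m=0$, the problem is modal.

### 5.2 Cost of sampling

For fixed $\eta$ and data as in Corollary 1, we obtain the following.

| Correction | Optimal cost per effective sample | Cells needed for bounded cost |
|---|---|---|
| State-independent | $\asymp1+d^5/N^4$ | $N\gtrsim d^{5/4}$ |
| State-dependent, with zero or equilibrium covariance | $\asymp1+d^3/N^2$ | $N\gtrsim d^{3/2}$ |

At $N\asymp d^{5/4}$, Approximations I and III need a bounded number of exact solves per effective sample. Approximation II needs at least a constant multiple of $\sqrt d$, whatever the proposal. By Theorem 2, this remains true if a separate error variance is tuned for each mode.

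For a numerical illustration, take $d=10^4$, $N=3m$ and $\eta=0.03$, so that $\omega\approx1.88$. The dimension and cost ratio are close to those of the field study in [5], although the model is different. Here $\sum\delta_k^2\approx4.4$ and $\sum\delta_k\approx155$. For sufficiently small noise, (9) shows that the state-dependent correction costs more than 150 exact solves per effective sample.

## 6 Discussion

Making a reduced model exact at the current state introduces a symmetric term into the first-stage acceptance ratio. For an over-sensitive model, this term limits the length of accepted moves. In the regime of Theorem 3, the best possible cost is $2T/\omega$ to leading order. A cheaper reduced solve helps only logarithmically, since $\omega\sim\log(1/\eta)$ as $\eta\to0$.

This is consistent with the experiments in [5]. A tuned random walk already has autocorrelation time of order $d$ on a Gaussian target [13], whereas $T\le\delta d$. The limit becomes active when better proposals are used. The loss then occurs in the first stage, so a second-stage acceptance rate near one does not establish that the correction is efficient.

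The sign of the error matters. In a general linear Gaussian problem with $\Sigma=0$, let $T_+$ and $T_-$ be the traces of the positive and negative parts of $M+D^\top D$. The negative part contributes at most $4T_-$ in absolute value to $2\int s\,\mathrm dJ$. Lemma 1, (3) and $\chi\ge\eta$ then give

$$\mathcal C\ge\frac{2T_+}{\omega+2T_-/\eta}-2 .$$

This bound is uninformative when the two parts are comparable, and we have not determined the optimal cost in that case. Nor do our results cover the transient phase of adaptation, deterministic sweeps over groups of parameters, or covariances that vary with the state.

Approximation III shows that state dependence need not be abandoned. In over-sensitive linear Gaussian problems, one extra factor in the approximate likelihood restores a cost that is at most quadratic in the error. It needs a bound on the relative error and no additional model solves.

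## References

1. M. Banterle, C. Grazian, A. Lee and C. P. Robert. Accelerating Metropolis–Hastings algorithms by delayed acceptance. arXiv:1503.00996.
2. S. Caracciolo, A. Pelissetto and A. D. Sokal. Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed endpoints. *J. Stat. Phys.* 60 (1990).
3. J. A. Christen and C. Fox. Markov chain Monte Carlo using an approximation. *J. Comput. Graph. Statist.* 14 (2005).
4. S. L. Cotter, G. O. Roberts, A. M. Stuart and D. White. MCMC methods for functions: modifying old algorithms to make them faster. *Statist. Sci.* 28 (2013).
5. T. Cui, C. Fox and M. J. O'Sullivan. A posteriori stochastic correction of reduced models in delayed acceptance MCMC, with application to multiphase subsurface inverse problems. arXiv:1809.03176.
6. P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks*. Mathematical Association of America, 1984.
7. C. Fox, T. Cui and M. Neumayer. Randomized reduced forward models for efficient Metropolis–Hastings MCMC, with application to subsurface fluid flow and capacitance tomography. arXiv:2009.08782.
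8. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
9. J. Kaipio and E. Somersalo. Statistical inverse problems: discretization, model reduction and inverse crimes. *J. Comput. Appl. Math.* 198 (2007).
10. C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104 (1986).
11. M. B. Lykkegaard, T. J. Dodwell, C. Fox, G. Mingas and R. Scheichl. Multilevel delayed acceptance MCMC. arXiv:2202.03876.
12. R. A. Norton and C. Fox. Tuning of MCMC with Langevin, Hamiltonian, and other stochastic autoregressive proposals. Preprint, 2016.
13. G. O. Roberts, A. Gelman and W. R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* 7 (1997).
14. C. Sherlock and A. Lee. Variance bounding of delayed-acceptance kernels. arXiv:1706.02142.
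15. C. Sherlock, A. Thiery and A. Golightly. Efficiency of delayed-acceptance random walk Metropolis algorithms. arXiv:1506.08155.
16. L. Tierney. A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* 8 (1998).
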